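# Adaptive estimation of order 1 Sobol indices in stochastic models, from a sample of arbitrary law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sobol index of order 1 is the share of the variance of a simulator's output that one input explains. Castellan, Cousien and Tran gave an oracle inequality for a warped wavelet estimator of this index, assuming that the sample follows exactly a model with bounded output and known input law. We prove a sharper inequality that holds whatever the law of the sample. It involves the total variation distance $\delta$ between this law and the model. Over a Besov ball of indices $(\alpha,p,q)$, with $\beta=\alpha\min(p,2)/2$, we show that the minimax mean square error is of order
$$\frac1n+n^{-\frac{8\beta}{4\beta+1}}+\Big(\frac{\delta}{n\log n}\Big)^{\frac{4\beta}{2\beta+1}}+\delta^2 .$$
The third term creates a new regime below the elbow $\beta=1/4$. Our estimator uses neither $\delta$ nor the regularity. It attains this rate up to a logarithmic factor in the second term, which no adaptive estimator can avoid when $\beta<1/4$.

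## 1 Introduction

A stochastic simulator, such as an individual-based epidemic model, returns an output $Y=f(X,\varepsilon)$ that depends on uncertain parameters $X=(X_1,\dots,X_d)$ and on an internal noise $\varepsilon$. The influence of $X_\ell$ is commonly summarized by Sobol's index [22],
$$S_\ell=\frac{V_\ell-\mathbb E(Y)^2}{\operatorname{Var}(Y)},\qquad V_\ell=\mathbb E\big[\mathbb E(Y\mid X_\ell)^2\big].$$
Non-parametric methods estimate all the $S_\ell$ from the same $n$ runs. The difficult term is $V_\ell$. If $X_\ell$ has a continuous distribution function $G_\ell$ and $h(u)=\mathbb E(Y\mid G_\ell(X_\ell)=u)$, then $V_\ell=\|h\|_2^2$.

Castellan, Cousien and Tran [3] estimate $V_\ell$ by block thresholding in a warped wavelet basis [14]. For bounded $Y$ and known $G_\ell$, their main result [3, Th. 2.4] reads
$$\mathbb E\big[(\widehat V_\ell-V_\ell-\zeta_n)^2\big]\le C\inf_{\mathcal J}\Big(\|h-h_{\mathcal J}\|_2^4+\frac{\operatorname{Card}^2(\mathcal J)}{n^2}\Big)+\frac{C\log^2n}{n^{3/2}}.\tag{1.1}$$
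Here $\zeta_n$ is an empirical mean, $\mathcal J$ ranges over sets of levels $j$ with $2^j\le\sqrt n$, and $h_{\mathcal J}$ is the projection of $h$ on these levels.

Much is known when the sample follows the model. Smooth models admit $\sqrt n$-consistent or efficient estimators [6, 7, 10, 15]. For Hölder regularity $\alpha<1/4$ and a smooth input density, Liu, Mukherjee, Robins and Tchetgen Tchetgen [19] obtained the optimal adaptive mean square error (MSE) $(\sqrt{\log n}/n)^{8\alpha/(4\alpha+1)}$. This is also the rate of the Gaussian theory [1, 9, 16].

In practice some runs fail or return aberrant values, and the inputs may not follow their nominal law exactly. Estimators that adapt to low regularity are very sensitive to this, because they rest on a small number of pairs of very close inputs.

In Section 2 we remove every assumption on the common law of the runs. We build an estimator whose oracle inequality (Theorem 2.3) holds for all sampling laws, and implies the bound (1.1) when the sample is exact. We deduce rates over Besov balls, including those with $p\neq2$ that [3] left open, and we prove matching lower bounds (Theorem 2.6). The proofs are in Section 4.

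Two features of the result differ from known robust problems. In many problems under Huber's contamination model [12], the minimax MSE is the uncontaminated one plus $\delta^2$ [4]. Here it can be polynomially larger. For pointwise density estimation under arbitrary contamination, joint adaptation to $\delta$ and to the regularity is impossible [18]. Here it costs no more than adaptation to the regularity alone.

The closest results we know concern tolerant testing [2, 13]. In particular, Canonne, Jain, Kamath and Li [2] found for discrete distributions, up to a logarithmic factor, a trade-off analogous to the last term of (2.3) below. We also borrow three ideas. Maximizing penalized estimators comes from Laurent and Massart [16]. Gaining a logarithm with alternating weights on cell counts comes from the unseen species problem [20, 23]. The duality between moment matching and polynomial inequalities is used as in [2, 17, 23].

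Throughout, $C$ stands for positive constants whose values are not tracked.

## 2 An estimator of the Sobol indices of order 1 for inexact samples

A *model* is a law $P$ of $(X,Y)$ under which $X$ has its nominal law and $|Y|\le M$. The bound $M$ and the continuous function $G_\ell$ are given, and we rescale so that $M=1$. The quantities $h$, $V_\ell$ and $S_\ell$ always refer to $P$. We fix a version of $h$ that is bounded by $1$ and vanishes outside $[0,1)$.

We observe $n$ independent copies $(X^i,Y^i)$ of an **arbitrary** law $Q$. Let $\delta\in[0,1]$ be any number such that
$$\sup_E|Q(E)-P(E)|\le\delta.\tag{2.1}$$
Put $U_i=G_\ell(X^i_\ell)$ modulo $1$, and let $Y_i$ be $Y^i$ truncated to $[-1,1]$. We also write $P$ and $Q$ for the laws of $(U_i,Y_i)$, which still satisfy (2.1).

Let $\bar Y$ and $\widehat\sigma^2$ be the empirical mean and variance of the $Y_i$. Given an estimator $\widehat V_\ell$, we define $\widehat S_\ell$ as $(\widehat V_\ell-\bar Y^2)/\widehat\sigma^2$ truncated to $[0,1]$, with $\widehat S_\ell=0$ if $\widehat\sigma^2=0$.

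### 2.1 Definitions

Let $\varphi$ be the father wavelet of an orthonormal wavelet basis of $L^2(\mathbb R)$. We assume that $\gamma=\sup|\varphi|$ is finite and that $\varphi$ vanishes outside $[0,A)$ for an integer $A\ge1$. This covers the Haar basis and the bases of [3]. Let $h_j$ be the projection of $h$ on the span of the functions $\varphi_{jk}=2^{j/2}\varphi(2^j\cdot-k)$, $k\in\mathbb Z$.

We use the levels
$$\mathcal J_n=\{j:\ \log^5n\le2^j\le n^2/\log^5n\}.$$
A level is *coarse* if $2^j<An$ and *fine* otherwise. For $-A<k<2^j$, consider the cell $I_{jk}=[k2^{-j},(k+A)2^{-j})\cap[0,1)$. Let $N_{jk}$ be the number of $U_i$ in $I_{jk}$ and let $\lambda_{jk}=n|I_{jk}|$ be its nominal mean. Set
$$H_{jk}=\sum_{i\ne i'}Y_iY_{i'}\,\varphi(2^jU_i-k)\,\varphi(2^jU_{i'}-k).$$

For a bounded sequence $g$, write $\bar g(t)=e^{-t}\sum_{m\ge0}g(m)t^m/m!$ for its mean under the Poisson law of parameter $t$. For $L\ge1$ we use
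$$g_L(m)=(-1)^m\frac{2(4L)^m\,m!}{(2m+2)!},\qquad\text{for which}\qquad\bar g_L(t)=e^{-t}\,\frac{\sin^2\sqrt{Lt}}{Lt}.\tag{2.2}$$
Terms containing $g(N_{jk}-2)$ are set to zero when $N_{jk}<2$.

**Definition 2.1.** Let $K>0$. For a coarse level $j$, take $g(m)=\mathbf 1\{m\le4An2^{-j}\}$ and
$$T_j=\frac{2^j}{n^2}\sum_kH_{jk}\frac{g(N_{jk}-2)}{\bar g(\lambda_{jk})},\qquad\widehat V^{(j)}=T_j-K\frac{\sqrt{2^j\log n}}n.$$
For a fine level $j$ and an integer $1\le L\le\min(\log n,\,2^j/(An))$, take
$$Z_{jk}^L=\big(\gamma^2N_{jk}(N_{jk}-1)-H_{jk}\big)\frac{g_L(N_{jk}-2)}{\bar g_L(\lambda_{jk})},\qquad T_{j,L}=\frac{2^j}{n^2}\sum_k\big(\gamma^2\lambda_{jk}^2-Z_{jk}^L\big),$$
$$\widehat\Delta_{j,L}=\frac{2^j}{n^2}\Big[\Big(\log n\sum_k(Z^L_{jk})^2\Big)^{1/2}+e^{2L}\log n\Big],$$
$$\widehat V^{(j,L)}=T_{j,L}-K\frac{\sqrt{2^j\log n}}n-K\widehat\Delta_{j,L}.$$
The estimator $\widehat V_\ell$ is the maximum of all the $\widehat V^{(j)}$ and $\widehat V^{(j,L)}$, truncated to $[-3,3]$.

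The usual estimator of $\|h_j\|_2^2$ is $2^jn^{-2}\sum_kH_{jk}$. At a coarse level, it is enough to discard the overcrowded cells. At a fine level, only about $n^22^{-j}$ pairs share a cell, while faulty runs can form about $n\delta$ additional pairs. This produces a bias of order $\delta2^j/n$, which is much larger than $\delta$.

The statistic $T_{j,L}$ controls both the sign and the size of this bias. Since $\bar g_L\ge0$, each $Z_{jk}^L$ has a nonnegative mean under Poisson sampling, whatever $Q$ is. The large part of the bias is therefore negative, like the approximation bias, and the maximum discards it without knowing $\delta$. Moreover, the bound $\bar g_L(t)\le1/(Lt)$ divides this part by $L$.

### 2.2 Statistical properties

We first reduce the problem to the estimation of $V_\ell$. Expectations refer to the sample drawn from $Q$.

**Lemma 2.2.** *If $\sigma^2=\operatorname{Var}_P(Y)>0$, then for any estimator $\widehat V_\ell$,*
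$$\sigma^4\,\mathbb E(\widehat S_\ell-S_\ell)^2\le2\,\mathbb E(\widehat V_\ell-V_\ell)^2+C(n^{-1}+\delta^2).$$

*Proof.* We have $\widehat\sigma^2|\widehat S_\ell-S_\ell|\le|\widehat V_\ell-\bar Y^2-S_\ell\widehat\sigma^2|$, and both indices lie in $[0,1]$. Hence
$$\sigma^2|\widehat S_\ell-S_\ell|\le|\widehat V_\ell-V_\ell|+|\bar Y^2-(\mathbb E_PY)^2|+2|\widehat\sigma^2-\sigma^2|.$$
The empirical means of the $Y_i$ and of the $Y_i^2$ have bias $O(\delta)$ and variance $O(1/n)$. ∎

The linear term is the same as in [3]:
$$\zeta_n=\frac2n\sum_{i=1}^nY_ih(U_i)-2V_\ell.$$
With $\Lambda=1+\frac1{16}\log(1+n\delta)$, the cost of level $j$ is
$$w(j)=\kappa_j\frac{\sqrt{2^j\log n}}n+\frac{\delta\,2^j}{n\Lambda}.\tag{2.3}$$
Here $\kappa_j=1$, except for the $O(\log\log n)$ levels with $An\le2^j<n\Lambda^2$, where $\kappa_j=e^{\sqrt\Lambda}$.

**Theorem 2.3.** *There are $K_0$ and $n_0$, depending only on $\varphi$, such that the following holds for $K\ge K_0$ and $n\ge n_0$. For every model $P$, every law $Q$ and every $\delta$ satisfying (2.1), with probability at least $1-n^{-4}$,*
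$$-C\min_{j\in\mathcal J_n}\big(\|h-h_j\|_2^2+w(j)\big)-C\delta\ \le\ \widehat V_\ell-V_\ell-\zeta_n\ \le\ C\delta.\tag{2.4}$$
*Moreover,*
$$\mathbb E\big[(\widehat V_\ell-V_\ell-\zeta_n)^2\big]\le C\min_{j\in\mathcal J_n}\big(\|h-h_j\|_2^4+w(j)^2\big)+C\delta^2.\tag{2.5}$$
*The constant $C$ depends only on $\varphi$ and $K$.*

To recover (1.1), take $Q=P$, $\delta=0$ and $j=\lfloor\log_2\sqrt n\rfloor+1$. Then $\|h-h_j\|_2\le\|h-h_{\mathcal J}\|_2$ for every set $\mathcal J$ allowed in (1.1), and $w(j)^2\le2n^{-3/2}\log n$.

We now turn to Besov balls. Let $0<\alpha<1$, $1\le p,q\le\infty$ and $R>0$. With $\omega_p(h,t)=\sup_{0<s\le t}\|h(\cdot+s)-h\|_{L^p[0,1-s]}$, define
$$\mathcal B=\Big\{h:\ \big\|\big(2^{j\alpha}\omega_p(h,2^{-j})\big)_{j\ge0}\big\|_{\ell^q}\le R\Big\},\qquad\beta=\frac{\alpha\min(p,2)}2.$$
Balls of regularity at least $1$ are contained in such balls with $\beta>1/4$.

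**Proposition 2.4.** *If $h\in\mathcal B$ and $|h|\le1$, then $\|h-h_j\|_2^2\le C(2^{-2j\beta}+2^{-j})$.*

Fix $\sigma_0\in(0,1]$. Call $(P,Q)$ *admissible* if $h\in\mathcal B$, $\operatorname{Var}_P(Y)\ge\sigma_0^2$ and (2.1) holds. Let $\mathcal R_n(\widetilde S,\delta)$ be the supremum of $\mathbb E(\widetilde S-S_\ell)^2$ over admissible pairs. In the next two statements $n$ is large. The constants and the threshold on $n$ may depend on $\mathcal B$ and $\sigma_0$, but not on $\delta\in[0,1]$.

**Corollary 2.5.** *Let $K\ge K_0$. If $\beta>1/4$, then $\mathcal R_n(\widehat S_\ell,\delta)\le C(n^{-1}+\delta^2)$. If in addition $P$ is fixed and $\delta=o(n^{-1/2})$, then $\sqrt n(\widehat V_\ell-V_\ell)$ converges in law to $\mathcal N\big(0,4\operatorname{Var}_P(Yh(U))\big)$.*

*If $\beta\le1/4$, then*
$$\mathcal R_n(\widehat S_\ell,\delta)\le C\Big[\Big(\frac{\sqrt{\log n}}n\Big)^{\frac{8\beta}{4\beta+1}}+\Big(\frac\delta{n\log n}\Big)^{\frac{4\beta}{2\beta+1}}+\delta^2\Big].\tag{2.6}$$

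Let $P_0$ be the model in which $Y$ is a uniform random sign independent of $X$.

**Theorem 2.6.** *(i) The minimax risk satisfies*
$$\inf_{\widetilde S}\mathcal R_n(\widetilde S,\delta)\asymp\frac1n+n^{-\frac{8\beta}{4\beta+1}}+\Big(\frac\delta{n\log n}\Big)^{\frac{4\beta}{2\beta+1}}+\delta^2.\tag{2.7}$$
*The lower bound remains true if $Q$ is restricted to mixtures $(1-\delta)P+\delta P'$, with $P'$ an arbitrary law.*

*(ii) Let $\beta<1/4$. If $\widetilde S$ has MSE $O(1/n)$ when $Q=P=P_0$, then $\mathcal R_n(\widetilde S,\delta)$ is at least a constant multiple of the right-hand side of (2.6).*

Thus $\widehat S_\ell$ has the best adaptive rate for all $\delta$ and all $\beta\ne1/4$ at once. At $\beta=1/4$, its MSE is within a factor $\sqrt{\log n}$ of the minimax risk. For $\beta<1/4$, (2.7) has three regimes:

| Range of $\delta$ | Minimax MSE |
|---|---|
| $\delta\le n^{-1/(4\beta+1)}\log n$ | $n^{-8\beta/(4\beta+1)}$ |
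| $n^{-1/(4\beta+1)}\log n\le\delta\le(n\log n)^{-2\beta}$ | $(\delta/(n\log n))^{4\beta/(2\beta+1)}$ |
| $\delta\ge(n\log n)^{-2\beta}$ | $\delta^2$ |

For $\delta=0$ and $p\ge2$, we find the familiar rates of [9, 16, 19]. For $p<2$, the exponent $4\alpha p/(2\alpha p+1)$ differs from the Gaussian one of [1], because $h$ is bounded. Related classes of densities are studied in [5].

Corollary 2.6 of [3] announces the adaptive rate $n^{-8\alpha/(4\alpha+1)}+n^{-1}$ with no logarithm. Its proof selects a level outside the range allowed in (1.1), and part (ii) above excludes that rate, in agreement with [9, 19]. What (1.1) yields is $n^{-2\alpha}+n^{-1}$. Our proofs use no result of [3].

### 2.3 Two toy models

*Case 1: repeated failures.* Let $P=P_0$, and suppose that each run is replaced with probability $\delta$ by a default record $(u_0,1)$. The usual Haar U-statistic of level $j$ then has mean $2^j\delta^2$, although $V_\ell=0$. Adaptation to all regularities requires levels up to $2^j=n^{2-o(1)}$, where $n^{o(1)}$ failures give a bias of order one. In contrast, (2.4) gives $|\widehat V_\ell|\le C(\delta+n^{-1}\log^3n)$.

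*Case 2: the intermediate regime.* Let $\beta=1/8$ and $\delta=n^{-1/3}$. The minimax MSE for exact samples and the term $\delta^2$ are both of order $n^{-2/3}$. The actual minimax MSE is of order $n^{-8/15}(\log n)^{-2/5}$, and $\widehat S_\ell$ attains it.

## 3 Conclusion

The warped wavelet approach does not need the sample to follow the model. A single estimator keeps the optimal adaptive rates for exact samples, and its error grows at the optimal rate with the unknown distance between the sampling law and the model.

Theorem 2.3 uses only that $U$ is a known function of the inputs and is uniform under $P$. It therefore also covers the closed index of a group of independent inputs, by interleaving the binary digits of the corresponding $G_\ell(X_\ell)$. We have not optimized $K_0$ or $n_0$, nor tested the estimator numerically. Corruptions chosen after inspection of the sample are outside our setting.

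## 4 Proofs

### 4.1 Proof of Theorem 2.3

Write $b_j=\|h-h_j\|_2^2=V_\ell-\|h_j\|_2^2$. In Steps 1 to 3, the constants depend only on $\varphi$.

**Step 1: Poisson sampling.**

Under $\mathbb P^*$, let the observations form a Poisson process of intensity $nQ$. All statistics keep their formulas, with sums taken over the points of the process. The process has exactly $n$ points with probability at least $1/(e\sqrt n)$. Hence, for every event $E$,
$$\mathbb P(E)\le e\sqrt n\ \mathbb P^*(E).\tag{4.1}$$

Fix $j$, drop it from the indices, and put $\lambda=n2^{-j}$, so that $\lambda\le\lambda_k\le A\lambda$. Define
$$W_k=\sum_iY_i\varphi(2^jU_i-k),\qquad t_k=\mathbb E^*N_k,\qquad\mu_k=\mathbb E^*W_k,$$
$$\mu_k^0=n2^{-j/2}\langle h,\varphi_{jk}\rangle,\qquad e_k=n\,|Q-P|(I_k\times[-1,1]).$$
The numbers $\lambda_k$ and $\mu_k^0$ are the values of $t_k$ and $\mu_k$ when $Q=P$. Each point belongs to at most $A$ cells. Therefore
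$$|t_k-\lambda_k|\le e_k,\quad|\mu_k-\mu_k^0|\le\gamma e_k,\quad|\mu_k|\le\gamma t_k,\quad|\mu_k^0|\le\gamma\lambda_k,\quad\sum_ke_k\le2An\delta.\tag{4.2}$$
By the definition of $h_j$,
$$\frac{2^j}{n^2}\sum_k(\mu_k^0)^2=\|h_j\|_2^2,\qquad\frac{2^j}{n^2}\sum_k\mu_k^0W_k=\frac1n\sum_iY_ih_j(U_i).\tag{4.3}$$
Conditioning on $N_k$ gives, for bounded $g$,
$$\mathbb E^*[H_kg(N_k-2)]=\mu_k^2\,\bar g(t_k),\qquad\mathbb E^*[N_k(N_k-1)g(N_k-2)]=t_k^2\,\bar g(t_k).\tag{4.4}$$

Cells whose indices are congruent modulo $A$ are disjoint, and so are independent under $\mathbb P^*$. Inequalities for independent sums will always be applied to each of these $A$ classes, and the results added.

We call $k$ *regular* if $e_k\le A\lambda$, in which case $t_k\le2A\lambda$. Otherwise $k$ is *irregular*, and $t_k\le2e_k$.

**Step 2: Fine levels.**

Here $A\lambda L\le1$. From (2.2),
$$0\le\bar g_L(t)\le\frac1{Lt},\qquad|\bar g_L'(t)|\le CL,\qquad\bar g_L(\lambda_k)\ge e^{-1}\sin^21.$$

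*Bias.* By (4.3) and (4.4), $\mathbb E^*T_{j,L}-\|h_j\|_2^2=2^jn^{-2}\sum_kB_k$, where
$$B_k=\big[\gamma^2\lambda_k^2-(\mu_k^0)^2\big]-\big[\gamma^2t_k^2-\mu_k^2\big]\frac{\bar g_L(t_k)}{\bar g_L(\lambda_k)}.$$
Both brackets are nonnegative by (4.2).

If $k$ is regular, the brackets are at most $C\lambda^2$ and differ by at most $C\lambda e_k$. The ratio differs from $1$ by at most $CLe_k\le Ce_k/\lambda$. Hence $|B_k|\le C\lambda e_k$.

If $k$ is irregular, the first bracket lies in $[0,C\lambda e_k]$. The subtracted term lies in $[0,Ct_k/L]$, and $t_k\le 2e_k$.

In both cases $-Ce_k/L\le B_k\le C\lambda e_k$. Summing over $k$,
$$-C\frac{\delta2^j}{nL}\le\mathbb E^*T_{j,L}-\|h_j\|_2^2\le C\delta.\tag{4.5}$$

*Fluctuations.* Since $\binom{2m}m\ge4^m/(2m+1)$, we have $|g_L(m)|\le L^m/m!$. Also $|H_k|\le\gamma^2N_k(N_k-1)$ and $(m+2)^2\le5\cdot2^m$. On the event $N_k=m+2$, this gives
$$|Z_k^L|\le C(2L)^m/m!\le Ce^{2L}.$$
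For regular $k$, the inequality $\sum_mx^{3m}/m!^3\le e^{3x}$ yields
$$\mathbb E^*(Z_k^L)^2\le Ct_k^2\sum_{m\ge0}\frac{(4L^2t_k)^m}{m!^3}\le C\lambda^2\exp\big(6(A\lambda L^2)^{1/3}\big).$$
For irregular $k$, we have $\mathbb E^*(Z_k^L)^2\le Ce^{4L}\,\mathbb P^*(N_k\ge1)\le Ce^{4L}e_k$. Thus
$$\Sigma:=\sum_k\mathbb E^*(Z_k^L)^2\le C2^j\lambda^2\exp\big(6(A\lambda L^2)^{1/3}\big)+Ce^{4L}n\delta.\tag{4.6}$$

Set $\Delta_{j,L}=2^jn^{-2}\big(\sqrt{\Sigma\log n}+e^{2L}\log n\big)$. We apply Bernstein's inequality to the $Z_k^L$, and then to their squares, whose variances add up to at most $Ce^{4L}\Sigma$. With $\mathbb P^*$-probability at least $1-Cn^{-6}$,
$$|T_{j,L}-\mathbb E^*T_{j,L}|\le C\Delta_{j,L},\qquad\Big|\sum_k(Z_k^L)^2-\Sigma\Big|\le\frac\Sigma2+Ce^{4L}\log n.\tag{4.7}$$
The second inequality implies $C^{-1}\Delta_{j,L}\le\widehat\Delta_{j,L}\le C\Delta_{j,L}$.

*A good value of $L$.* Let $L_j=\lfloor\min(\Lambda,1/(A\lambda))\rfloor$. For large $n$ it is allowed in Definition 2.1. Since $1/L_j\le2/\Lambda+2A\lambda$,
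$$\frac{\delta2^j}{nL_j}\le\frac{2\delta2^j}{n\Lambda}+2A\delta.\tag{4.8}$$
We always have $A\lambda L_j^2\le\Lambda$, and $A\lambda L_j^2\le A$ when $2^j\ge n\Lambda^2$. The first exponential in (4.6) is therefore at most $C\kappa_j^2$. With $s=1+n\delta$, we also have $e^{2L_j}\le e^2s^{1/8}$. So for $L=L_j$,
$$\frac{2^j}{n^2}\sqrt\Sigma\le C\kappa_j\frac{2^{j/2}}n+C\frac{2^j}{n^2}s^{5/8}.\tag{4.9}$$
By Young's inequality,
$$s^{5/8}\sqrt{\log n}+s^{1/8}\log n\le C(s^{3/4}+\log^3n)\le C(n\delta/\Lambda+\log^3n).$$
Finally, $2^jn^{-2}\log^3n\le\sqrt{2^j\log n}/n$ for $j\in\mathcal J_n$. We conclude that
$$\Delta_{j,L_j}\le Cw(j).\tag{4.10}$$

**Step 3: Coarse levels.**

Now $A\lambda>1$ and $g=\mathbf 1\{\cdot\le4A\lambda\}$. The number $-\bar g'(t)$ is the probability that a Poisson variable of mean $t$ equals $\lfloor4A\lambda\rfloor$. Chebyshev's inequality gives
$$1-\bar g(\lambda_k)\le\frac1{9A\lambda},\qquad|\bar g'(t)|\le\frac2{A\lambda}\quad\text{for }t\le2A\lambda.\tag{4.11}$$
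Let $\xi_k=H_kg(N_k-2)/\bar g(\lambda_k)-2\mu_k^0W_k+(\mu_k^0)^2$. By (4.3),
$$\frac{2^j}{n^2}\sum_k\xi_k=T_j-\frac2n\sum_iY_ih_j(U_i)+\|h_j\|_2^2.\tag{4.12}$$
For random variables, $\|\cdot\|_r$ denotes the norm of $L^r(\mathbb P^*)$. We claim that, for all $r\ge2$,
$$|\mathbb E^*\xi_k|\le C\lambda e_k,\qquad\|\xi_k\|_r\le C\lambda(r^2+e_k).\tag{4.13}$$
We use the moment form of Bernstein's inequality for Poisson sums,
$$\|W_k-\mu_k\|_r+\|N_k-t_k\|_r\le C(\sqrt{rt_k}+r).$$

If $k$ is irregular, (4.13) follows from $|\xi_k|\le C\lambda^2+C\lambda N_k$.

If $k$ is regular, the first bound follows from (4.2), (4.11) and
$$\mathbb E^*\xi_k=\mu_k^2\Big(\frac{\bar g(t_k)}{\bar g(\lambda_k)}-1\Big)+(\mu_k-\mu_k^0)^2.$$
For the second bound, write
$$\xi_k=(W_k-\mu_k^0)^2-(W_k^2-H_k)+H_k\Big(\frac{g(N_k-2)}{\bar g(\lambda_k)}-1\Big).$$
We have $0\le W_k^2-H_k\le\gamma^2N_k$. If $N_k-2>4A\lambda$, then $N_k\le2(N_k-t_k)$. With (4.11), this gives
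$$|\xi_k|\le C\big[(W_k-\mu_k)^2+e_k^2+N_k+N_k^2/\lambda+(N_k-t_k)^2\big].$$
Since $e_k\le A\lambda$ and $\lambda>1/A$, (4.13) follows.

To sum over $k$, we use Rosenthal's inequality in the form given by [21, Th. 4.1]. For independent centered variables $\eta_k$ and $r\ge2$, with an absolute constant $C$,
$$\Big\|\sum_k\eta_k\Big\|_r\le C\sqrt r\Big(\sum_k\|\eta_k\|_2^2\Big)^{1/2}+Cr\,\big\|\max_k|\eta_k|\big\|_r.$$
Take $r=6\log n$. There are $O(n)$ cells, so the last norm is at most $C\max_k\|\eta_k\|_r$.

We apply this inequality to the centered $\xi_k$ with $e_k\le r^2$. Their variances add up to at most $C\lambda^2(2^j+r^2n\delta)$. Their means, and the $\xi_k$ with $e_k>r^2$, contribute at most $C\lambda n\delta$ by (4.13) and the triangle inequality. As $2^j\ge\log^5n$,
$$\Big\|\sum_k\xi_k\Big\|_r\le C\lambda\big(n\delta+\sqrt{r2^j}+\sqrt{r^3n\delta}+r^3\big)\le C\lambda\big(n\delta+\sqrt{2^j\log n}\big).$$
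By Markov's inequality, with $\mathbb P^*$-probability at least $1-n^{-6}$,
$$\frac{2^j}{n^2}\Big|\sum_k\xi_k\Big|\le C\Big(\delta+\frac{\sqrt{2^j\log n}}n\Big).\tag{4.14}$$

**Step 4: Taking the maximum.**

We return to the sample of size $n$. The functions $h_j$ are uniformly bounded. Under $Q$, the variable $Y(h-h_j)(U)$ has mean $b_j+O(\delta)$ and second moment at most $b_j+C\delta$. By Bernstein's inequality, each of the bounds
$$\Big|\frac1n\sum_iY_i(h-h_j)(U_i)-b_j\Big|\le\frac{b_j}2+C\delta+\frac{C\log n}n,\qquad|\zeta_n|\le C\delta+C\sqrt{\frac{\log n}n}\tag{4.15}$$
fails with probability at most $Cn^{-6}$.

There are $O(\log^2n)$ pairs $(j,L)$. By (4.1), the bounds (4.7), (4.14) and (4.15) all hold together with probability at least $1-n^{-4}$, for large $n$. We work on this event, and choose $K_0$ large compared with the constants obtained so far.

For coarse $j$, (4.12) gives
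$$T_j-V_\ell-\zeta_n=\frac{2^j}{n^2}\sum_k\xi_k+b_j-\frac2n\sum_iY_i(h-h_j)(U_i).$$
Hence, by (4.14) and (4.15),
$$-2b_j-C(w(j)+\delta)\le\widehat V^{(j)}-V_\ell-\zeta_n\le C\delta.$$

For fine $j$ and every allowed $L$, we get from (4.7), (4.5) and (4.15)
$$\widehat V^{(j,L)}\le\mathbb E^*T_{j,L}-K\sqrt{\frac{\log n}n}\le V_\ell+\zeta_n+C\delta.$$
For $L=L_j$, the same bounds together with (4.8) and (4.10) give
$$\widehat V^{(j,L_j)}\ge V_\ell+\zeta_n-b_j-C(w(j)+\delta).$$

The maximum of all these estimators therefore satisfies (2.4). Truncation preserves (2.4), since $V_\ell+\zeta_n\in[-3,3]$. Outside our event the error is at most $6$, and $w(j)\ge1/n$. This proves (2.5). ∎

### 4.2 Proofs of Proposition 2.4 and Corollary 2.5

The kernel $\sum_k\varphi_{jk}(u)\varphi_{jk}(u')$ reproduces constants [11, Ch. 8]. It is bounded by $C2^j$ and vanishes for $|u-u'|\ge A2^{-j}$. By Minkowski's inequality,
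$$b_j\le C\sup_{|s|\le A2^{-j}}\|h(\cdot+s)-h\|_{L^2(\mathbb R)}^2\le C\omega_2(h,2^{-j})^2+C2^{-j}.$$
If $p\ge2$, then $\omega_2\le\omega_p$. If $p<2$, then $\omega_2^2\le2^{2-p}\omega_p^p$ because $|h|\le1$. This proves the proposition.

For the corollary, note that $\mathbb E\zeta_n^2\le C(n^{-1}+\delta^2)$. By Lemma 2.2 and (2.5), it suffices to bound $b_j+w(j)$ at one level.

If $\beta>1/4$, take $2^j\asymp n/\log^2n$. Then $b_j+w(j)\le o(n^{-1/2})+\delta$, which gives the risk bound. The limit law follows from Lindeberg's theorem for $\zeta_n$, whose summands are bounded and whose mean is $O(\delta)$.

If $\beta\le1/4$, let
$$D_1=\Big(\frac{n^2}{\log n}\Big)^{\frac1{4\beta+1}},\qquad D_2=\Big(\frac{n\log n}\delta\Big)^{\frac1{2\beta+1}},\tag{4.16}$$
with $D_2=\infty$ if $\delta=0$. Take the largest $j$ with $2^j\le\min(D_1,D_2)$. It belongs to $\mathcal J_n$ for large $n$, and $b_j\le C(D_1^{-2\beta}+D_2^{-2\beta})$.

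If $\kappa_j=1$, the first term of $w(j)$ is at most $D_1^{-2\beta}$. Otherwise $D_1\ge n$, so that $\beta<1/4$, and this term is $n^{-1/2+o(1)}=o(n^{-4\beta/(4\beta+1)})$.

If $n\delta\ge n^\beta$, then $\Lambda\ge\frac\beta{16}\log n$, and the second term of $w(j)$ is at most $CD_2^{-2\beta}$. Otherwise it is at most $n^{\beta-2}D_1\le n^{-4\beta/(4\beta+1)}$.

Thus $b_j+w(j)\le C(D_1^{-2\beta}+D_2^{-2\beta})$, which gives (2.6). ∎

### 4.3 Proof of Theorem 2.6

The third term of (2.7) is a weighted geometric mean of $\delta^2$ and $(n\log n)^{-4\beta}$. So the right-hand side of (2.7) is of order $n^{-1}+\delta^2$ when $\beta\ge1/4$.

**Step 1: The upper bound.**

We bound the error of a single statistic under $\mathbb P^*$ by adding variances. For coarse $j$, (4.12) and (4.13) with $r=2$ give
$$\big(\mathbb E^*(T_j-V_\ell)^2\big)^{1/2}\le b_j+C(\delta+n^{-1/2}).$$
For fine $j$, (4.5), (4.8) and (4.9) give
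$$\big(\mathbb E^*(T_{j,L_j}-V_\ell)^2\big)^{1/2}\le b_j+C\Big(\delta+\kappa_j\frac{2^{j/2}}n+\frac{\delta2^j}{n\Lambda}\Big).$$
If $\beta\ge1/4$, take the largest coarse level. If $\beta<1/4$, argue as in Section 4.2 with $D_1=n^{2/(4\beta+1)}$. In both cases we obtain the rate (2.7) under Poisson sampling.

Given $n$ observations, draw a Poisson variable $N$ of mean $\lfloor n/2\rfloor$. Apply the statistic, with $\lfloor n/2\rfloor$ in place of $n$, to the first $N$ observations and truncate it to $[0,1]$. Return $0$ if $N>n$, which has exponentially small probability. Lemma 2.2 completes the upper bound.

**Step 2: The terms $1/n$ and $\delta^2$.**

For all the lower bounds, $Y\in\{-1,1\}$. Given $(U,Y)$, the vector $X$ is drawn from its nominal conditional law given $U$, so that the pairs $(U_i,Y_i)$ are sufficient.

Let $P_h$ have density $1+yh(u)$ with respect to $P_0$. If $\int h=0$, then $\operatorname{Var}(Y)=1$ and $S_\ell=\|h\|_2^2$. Fix a nonzero smooth function $\psi$, supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. Let $c\in(0,1/4]$ be a sufficiently small constant, depending on $\mathcal B$ and $\psi$.

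For $0<s\le1$, the functions $h=c\psi$ and $\tilde h=c(1+s)\psi$ belong to $\mathcal B$. Their indices differ by at least $2c^2s\|\psi\|_2^2$.

For $s=n^{-1/2}$, the chi-square divergence between $P_h$ and $P_{\tilde h}$ is at most $2c^2/n$. Le Cam's two-point argument gives the term $1/n$.

For $s=\delta$, we have $P_h\ge(1-\delta)P_{\tilde h}$. The same law $Q=P_h$ is then an allowed mixture for both models, which gives the term $\delta^2$.

From now on, $\beta<1/4$.

**Step 3: Exact samples.**

For an integer $D\ge n$, put
$$(a,\pi)=\big(cD^{-\alpha},\tfrac12\big)\ \text{ if }p\ge2,\qquad(a,\pi)=\big(c,\tfrac12D^{-\alpha p}\big)\ \text{ if }p<2.$$
In both cases $\pi a^2=c^2D^{-2\beta}/2$ and $a(2\pi)^{1/p}=cD^{-\alpha}$. Let $\tau_0,\dots,\tau_{D-1}$ be independent, equal to $\pm1$ with probability $\pi/2$ each and to $0$ otherwise. Set
$$h(u)=a\sum_k\tau_k\psi(Du-k),\qquad z=\pi a^2\|\psi\|_2^2\asymp D^{-2\beta}.\tag{4.17}$$

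Since $\pi D\to\infty$, we have $\pi D/2\le\sum_k\tau_k^2\le2\pi D$ with probability tending to one. On this event, $S_\ell\ge z/2$ and $\omega_p(h,t)\le CcD^{-\alpha}\min(1,Dt)$. In particular $h\in\mathcal B$ when $c$ is small.

We use the following standard reduction. Suppose that two priors on $(P,Q)$ each give probability at least $0.9$ to admissible pairs, with $S_\ell=0$ for the first and $S_\ell\ge z/2$ for the second. Suppose also that the two resulting laws of the data are within $1/2$ in total variation. Adding the two error probabilities of the test $\{\widetilde S\ge z/4\}$ gives
$$\tfrac12\le0.2+32\,\mathcal R_n(\widetilde S,\delta)/z^2.\tag{4.18}$$

Let $\tilde h$ be an independent copy of $h$. The likelihood ratio of the mixture of the $P_h^{\otimes n}$ with respect to $P_0^{\otimes n}$ has second moment
$$\mathbb E\big(1+\langle h,\tilde h\rangle\big)^n\le\Big[1+\pi^2\Big(\cosh\frac{na^2\|\psi\|_2^2}D-1\Big)\Big]^D\le\exp\big(c^4n^2D^{-4\beta-1}\big).\tag{4.19}$$
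For $D=\lceil n^{2/(4\beta+1)}\rceil$ this is at most $e^{c^4}$. Then (4.18) gives the second term of (2.7).

For part (ii), take $D=\lceil D_1\rceil$ with $D_1$ as in (4.16), so that (4.19) is at most $n^{c^4}$. Let $\theta=(1-4\beta)/(1+4\beta)$. By assumption, the event $\{\widetilde S\ge z/4\}$ has probability $O(1/(nz^2))=O(n^{-\theta})$ under $P_0^{\otimes n}$. If $c^4<\theta$, its probability under the mixture tends to $0$ by the Cauchy–Schwarz inequality. Hence
$$\mathcal R_n(\widetilde S,\delta)\ge(1-o(1))\,z^2/16.$$
This is the first term of (2.6). The other two follow from part (i).

**Step 4: A signed measure.**

Let $B=\lceil\log n\rceil$, $m=22B$ and $\eta=B/m^2$, so that $\eta\asymp1/\log n$.

**Lemma 4.1.** *For $0<v\le\eta/2$, there is a signed measure $\nu$ on $[0,B]^2$ such that*
$$\int F\,d\nu=\tfrac12\big(F(v,-v)+F(-v,v)\big)-F(0,0)\tag{4.20}$$
*for every polynomial $F$ of degree at most $m$, and*
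$$\int(\eta+x_1+x_2)\,d|\nu|\le Cv^2/\eta,\tag{4.21}$$
*where $C$ is an absolute constant.*

*Proof.* We recall Bernstein's inequality for ellipses [8, Ch. 4]. A complex polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is bounded at $y\in\mathbb C$ by $\max_\pm|y\pm\sqrt{y^2-1}|^m$. If $|y+1|\le9/m^2$, this bound is at most $(1+9/m)^m\le e^9$.

Let $F$ be a complex polynomial in one variable, of degree at most $m$, with $|F(x)|\le\eta+x$ on $[0,B]$. The polynomial $(F(x)-F(0))/x$ is bounded by $3$ on $[\eta,B]$. The increasing affine map from $[\eta,B]$ onto $[-1,1]$ sends the disc $|x|\le\eta$ to within $4/(m^2-1)$ of $-1$. Hence $|F|\le C_0\eta$ on this disc, with $C_0=1+3e^9$.

Now let $F$ have two variables and degree at most $m$, with $|F|\le\eta+x_1+x_2$ on $[0,B]^2$. Since $\eta+x_1+x_2\le(\eta+x_1)(\eta+x_2)/\eta$, we can apply the previous bound to each variable in turn. This gives $|F|\le C_0^2\eta$ for complex $x_1,x_2$ of modulus at most $\eta$.

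The right-hand side of (4.20) is the sum, at $x=v$, of the terms of $F(x,-x)$ of even degree at least $2$. By Cauchy's estimates, its modulus is at most $2C_0^2v^2/\eta$.

The right-hand side of (4.20) is thus a linear form in $F/(\eta+x_1+x_2)$, of norm at most $2C_0^2v^2/\eta$ on a subspace of $C([0,B]^2)$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure with the same norm. Dividing this measure by $\eta+x_1+x_2$ gives $\nu$. ∎

**Step 5: The third term of (2.7).**

We may assume that this term exceeds the second and the fourth. This means that $n\log n\le D_2\le n^{2/(4\beta+1)}$. Take $D=\lceil D_2\rceil$, keep $a$, $\pi$ and $z$ as in Step 3, and put
$$\lambda=2n/D,\qquad v=a\lambda\le2c/\log n.$$
For small $c$, Lemma 4.1 applies, and (4.21) shows that $|\nu|$ has mass at most $1$. The positive and negative parts $\nu_+$ and $\nu_-$ have equal masses, by (4.20) with $F=1$.

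*The priors.* We draw independent pairs $(\tau_k,x_k)\in\{-1,0,1\}\times[0,B]^2$, for $0\le k<D$.

- The first prior puts the measure $\pi\nu_+$ on $\{0\}\times[0,B]^2$.
- The second prior puts the measure $\pi\nu_-$ on $\{0\}\times[0,B]^2$, and mass $\pi/2$ on each of the two points $\tau_k=\pm1$, $x_k=0$.

In both cases, the remaining mass is placed at $\tau_k=0$, $x_k=0$.

Define $h$ by (4.17). It is zero under the first prior, and has the law of Step 3 under the second. Let $\rho$ be the positive measure whose density with respect to $P_0$ is
$$\frac1\lambda\sum_k\Big[x_{k1}\big(y\psi(Du-k)\big)_++x_{k2}\big(y\psi(Du-k)\big)_-\Big].$$
Its mass satisfies $|\rho|\le\sum_k(x_{k1}+x_{k2})/(2n)$. By (4.21), under either prior,
$$\mathbb E|\rho|\le C\frac{\pi v^2}{\lambda\eta}\le Cc^2D^{-2\beta-1}\,n\log n\le Cc^2\delta.$$
For small $c$, we thus have $|\rho|\le\delta$ with probability at least $0.95$. We take
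$$P=P_h,\qquad Q=\frac{P_h+\rho}{1+|\rho|}.$$
When $|\rho|\le\delta$, we have $Q\ge(1-\delta)P$, so $Q$ is an allowed mixture.

*The two laws of the data are close.* Suppose that we observe a Poisson process of intensity $2n(P_h+\rho)$. Under either prior, its restrictions to the $D$ sets $[k/D,(k+1)/D)\times\{-1,1\}$ are independent.

Rescale one of these sets to $[0,1)\times\{-1,1\}$. With respect to the uniform probability measure, the intensity is then
$$\Theta_s(t,y)=\lambda+s_1(y\psi(t))_++s_2(y\psi(t))_-,\qquad s=x_k+\tau_k(v,-v).$$
It is nonnegative and affine in $s$, and its integral $|\Theta_s|$ is at most $\lambda+B\le2B$. By (4.20), the vector $s$ has the same moments up to degree $m$ under the two priors.

On ordered configurations of $N$ points, the process has density
$$\frac{e^{-|\Theta_s|}}{N!}\prod_{i=1}^N\Theta_s(t_i,y_i)=\sum_{r\ge0}\frac{(-|\Theta_s|)^r}{N!\,r!}\prod_{i=1}^N\Theta_s(t_i,y_i).$$
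The term of index $(N,r)$ is a polynomial in $s$ of degree at most $N+r$, and its $L^1$ norm is at most $(2B)^{N+r}/(N!\,r!)$. The terms with $N+r\le m$ have the same average under both priors. The total variation distance between the two mixtures on this set is therefore at most
$$\sum_{i>m}\frac{(4B)^i}{i!}\le\sum_{i>m}\Big(\frac{4eB}m\Big)^i\le2^{-m}.$$
For the whole process, the distance is at most $D2^{-m}=o(1)$, since $D\le n^2$.

*Return to $n$ observations.* Uniformly in $(h,\rho)$, the process has at least $n$ points with probability $1-o(1)$. On this event, $n$ of its points chosen at random without replacement form an independent sample from $Q$. The two mixtures of the laws $Q^{\otimes n}$ are thus within $o(1)$ in total variation.

Inequality (4.18) now shows that $\mathcal R_n(\widetilde S,\delta)$ is at least a constant multiple of
$$z^2\asymp D_2^{-4\beta}=\Big(\frac\delta{n\log n}\Big)^{\frac{4\beta}{2\beta+1}}.$$
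This completes the proof. ∎
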